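# Firing Bandits: Bounding Regret One Flip at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In the firing bandit model of crowdfunding, a coin pays a reward only after it has collected a fixed number of successes. Jain and Jamieson (2018) proposed the algorithm FIRINGUCB for this model and proved that its regret is sublinear. We give a short, self-contained proof of their regret bound. Apart from a few cheap exceptions, the $j$-th flip spent on any bracket of policies costs order $1/\sqrt{j}$, even during initialization, and the theorem follows by summing. The resulting bound is also stronger: it has no additive initialization term and saves a factor of $\sqrt{\log V}$, where $V$ is the number of flips.

## 1. Introduction

A crowdfunding platform gains nothing from a project that falls short of its goal, so it must decide how long to display a project before giving up. FIRINGUCB (Jain & Jamieson, 2018) learns this cutoff online. It groups the cutoffs into brackets, eliminates poor ones within each bracket, chooses among brackets optimistically, and opens new brackets when needed.

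The original analysis treats these layers separately. It inverts a confidence bound to count the pulls that precede an elimination, and peels over the gaps within a bracket. It then counts the pulls of suboptimal brackets and peels over their gaps. Finally it extends the result to a growing set of brackets.

We replace these steps with one inequality for the regret of a single flip, Lemma 2.3. We need no formula for the inverse confidence bound, no gap-dependent pull counts, and neither peeling argument. We fix the model below, state the theorem in Section 2.1, and prove it in Sections 2.2 and 2.3. Section 2.4 deduces the original statement.

### 1.1. The Problem Statement

A project is a coin whose mean is drawn from an unknown distribution $F$ on $[0,1]$, and displaying it is a flip. The coin *fires* at its $\tau$-th success. Fresh independent coins are always available, and the player wants many firings from a total of $V$ flips. We write $T\in\{\tau,\tau+1,\dots,\infty\}$ for the number of flips a fresh coin needs in order to fire.

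### 1.2. Fixed Budget Policies

For an integer $B\ge1$, policy $B$ flips a fresh coin until it fires or has had $B$ flips. Its firing probability, expected length and firing rate are
$$c_B=\mathbb P(T\le B),\qquad n_B=\mathbb E[\min(T,B)],\qquad \rho(B)=c_B/n_B .$$

### 1.3. Related Work

The closest work is Jain & Jamieson (2018), which contains the only earlier proof known to us. Our account of it follows their main text, which defers several steps to a supplement. The model, the algorithm, inequality (1), the concentration event (6) and the order of the confidence width are theirs. We prove here everything that we use from that paper.

Bounding regret by a sum of confidence widths is standard (Russo & Van Roy, 2014; Foster & Rakhlin, 2023). So is comparing two surviving arms through their overlapping intervals, which comes from successive elimination (Even-Dar et al., 2006). Zhao & Chen (2019) analyze elimination under one-sided feedback like that within a bracket. Sharoff et al. (2020) and Cayci et al. (2020) also learn when to abandon a task, with different algorithms and guarantees.

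Our contribution is to apply the two standard ideas together, charged per flip. We also observe that the rule for opening brackets makes the same charge valid while the intervals are still uninformative.

## 2. Our Approach

Let $\rho_*=\max_B\rho(B)>0$, and let $B^*$ be the least maximizer. Following Jain and Jamieson, we assume $c_{B^*}\le 1-\alpha$ for a known $\alpha\in(0,1)$. If flip $t$ is made under policy $B_t$, the **regret** is
$$R_V=\sum_{t=1}^V\big(\rho_*-\rho(B_t)\big).$$
Grouped by coin, this is the random variable in their high-probability bounds, such as their Theorem 2.3. A bound holding with probability $1-\delta$ also bounds $\mathbb E[R_V]$ after adding $\delta V\rho_*$.

Put $H=2/(\alpha\rho_*)$. A coin that fails to fire uses all $B$ flips, so
$$n_B\ge B(1-c_B).\tag{1}$$
Taking $B=B^*$ gives $\rho_*\le 1/(\alpha B^*)$, that is,
$$B^*\le H/2.\tag{2}$$

### 2.1. Algorithm Overview

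Fix an unbounded sequence $b_0<b_1<\cdots$ of positive numbers. Bracket $k$ consists of the policies in $(b_{k-1},b_k]$. We take $b_0<\tau$, so that every policy able to fire lies in a bracket. Section 2.4 covers the variant in which the first bracket starts at $0$.

Let $\widehat C(B,m)$ and $\widehat N(B,m)$ be the averages of $\mathbf 1\{T\le B\}$ and $\min(T,B)$ over the first $m$ coins given to the bracket of $B$. Fix $\delta\in(0,1)$ and $c_U\ge2$ (the original paper gives $c_U=4$), and set
$$U(m,\delta)=\sqrt{\frac{c_U\log(\log_2(2m)/\delta)}{m}},\qquad u(B,m)=U\Big(m,\frac{\delta}{4B^2}\Big).$$
With the arguments $(B,m)$ suppressed, the confidence bounds are
$$LCB=\frac{\widehat C-u}{\widehat N+Bu},\qquad UCB=\frac{\widehat C+u}{\widehat N-Bu}.$$
Let $m_0$ be the least $m\ge2$ with $U(m,\delta)\le\alpha/4$. Each open bracket $k$ has a set $\mathcal A_k$ of active policies, initially the whole bracket. Let $M$ denote the largest current $UCB$ of an active policy.

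> **PULL($k$).** Run policy $\max\mathcal A_k$ on a fresh coin and update the estimates of all $B\in\mathcal A_k$. Remove each $B$ with $UCB(B)<\max_{B'\in\mathcal A_k}LCB(B')$.
>
> **INITIALIZE($k$).** Open bracket $k$ and call PULL($k$) $m_0$ times. Remove each $B\in\mathcal A_k$ with $\widehat C(B,m_0)>1-3\alpha/4$.
>
> **FIRINGUCB**, with input $K$. Initialize brackets $1,\dots,K$. Then repeat:
> 1. Pull a bracket containing an active policy that attains $M$.
> 2. If now $M<2/(\alpha b_K)$, increase $K$ by one and call INITIALIZE($K$).

This is the original algorithm with its boundary cases made explicit. A nonpositive denominator means $UCB=+\infty$. If no policy is active, then $M=-\infty$ and step 1 is skipped. The requirement $m_0\ge2$ has no effect unless $\delta>0.96$.

Let $\bar K=\max\{k:b_{k-1}\le H\}$.

**Theorem 2.1.** *Suppose $b_k\le b_{k-1}^2$ for all $k\ge1$, and start FIRINGUCB with any $K\le\bar K$, for instance $K=1$. With probability at least $1-\delta$, simultaneously for all $V\ge1$,*
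$$R_V\le\frac{410}{\alpha^2}\sqrt{\bar K\,V L},\qquad\text{where } L=c_U\log\frac{4H^4\log_2(2V)}{\delta}.\tag{3}$$
*In particular, the bound of Jain and Jamieson holds: for a constant $c$ depending only on $c_U$,*
$$R_V\le \bar K\frac{c}{\alpha^4\rho_*^2}\log\frac1{\alpha\rho_*\delta}+\sqrt{\frac{c}{\alpha^4}\bar KV\log(V)\log\frac{\log(V/\alpha)}{\alpha\rho_*\delta}} .\tag{4}$$

The original statement leaves the input $K$ implicit. Section 2.4 shows that some restriction on it is necessary.

### 2.2. Analysis: A Single Bracket

Our only outside tool is Hoeffding's maximal inequality (Hoeffding, 1963). If $S_m$ is the centered sum of the first $m$ terms of an i.i.d. sequence in $[0,1]$, then $\mathbb P(\max_{m\le n}S_m\ge t)\le e^{-2t^2/n}$ for $t>0$, and likewise for $-S_m$. Applying it on each block $2^{i-1}\le m<2^i$ gives the usual anytime bound, which is also the starting point of the original proof: for $\eta\le1/4$,
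$$\mathbb P\big(\exists m:\ |S_m|\ge mU(m,\eta)\big)\le\sum_{i\ge1}2(\eta/i)^{c_U}\le\eta.\tag{5}$$

We draw an i.i.d. sequence of firing times for each bracket in advance, so that $\widehat C$ and $\widehat N$ are defined for all $B$ and $m$. The algorithm knows these values for active $B$, because it always runs the largest active policy of a bracket.

**Lemma 2.2.** *With probability at least $1-\delta$, all of the following hold.*

*(a) $LCB(B,m)\le\rho(B)\le UCB(B,m)$ for all $B$ and $m$.*

*(b) $B^*$ is never removed.*

*(c) If $B$ survives the initialization of a bracket $k\le\bar K$ and $u(B,m)\le\alpha/12$, then*
$$w(B,m):=UCB(B,m)-LCB(B,m)\le\frac{72\,u(B,m)}{\alpha^2B}.$$

*Proof.* Every $B\le H$ has $n_B\ge\alpha B/3$, since (1) gives
$$B\le n_B+Bc_B\le n_B(1+H\rho_*)\le 3n_B/\alpha .$$
Let $B^\circ$ be the least policy with $n_B<\alpha B/3$, if there is one. Then $B^\circ>H$, and $c_{B^\circ}>1-\alpha/3$ by (1). Consider the event that
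$$|\widehat C-c_B|\le u\quad\text{and}\quad|\widehat N-n_B|\le Bu\qquad\text{for all }B,m,\tag{6}$$
$$\widehat C(B^*,m_0)\le1-3\alpha/4<\widehat C(B^\circ,m_0),\tag{7}$$
omitting the last inequality if $B^\circ$ does not exist.

By (5), the probability that (6) fails is at most $\sum_B2\delta/(4B^2)=\pi^2\delta/12$. Each inequality in (7) can fail only through a one-sided deviation of at least $\alpha/4\ge U(m_0,\delta)$. This has probability at most $e^{-2m_0U(m_0,\delta)^2}\le(\delta/2)^4$. Since $\pi^2/12+1/8<1$, the event has probability at least $1-\delta$. Assume that it occurs.

Part (a) is immediate from (6). By (a), no $LCB$ exceeds $\rho_*\le UCB(B^*)$, so PULL keeps $B^*$. By (7), INITIALIZE keeps it too. This proves (b).

For (c), suppose $B\ge B^\circ$. As $B^\circ>H\ge b_{k-1}$, both policies lie in bracket $k$. Then $\widehat C(B,m_0)\ge\widehat C(B^\circ,m_0)$, and $B$ is removed by (7). Hence a survivor has $B<B^\circ$, and so $n_B\ge\alpha B/3$. By (6), $y=\widehat N/B$ satisfies $\alpha/4\le y\le1$, and therefore
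$$Bw=\frac{\widehat C+u}{y-u}-\frac{\widehat C-u}{y+u}=\frac{2u(\widehat C+y)}{y^2-u^2}\le\frac{4u}{\alpha^2/16-\alpha^2/144}=\frac{72u}{\alpha^2}.\qquad\square$$

The rest of the argument is deterministic. Assume the conclusions of Lemma 2.2, fix $V$, and consider the first $V$ flips. Note that $L>1$. Call a pull *exceptional* if it is made in step 1 while $M<\rho_*$.

**Lemma 2.3.** *Let $k\le\bar K$. If the $j$-th flip spent on bracket $k$ is made under policy $B$ in a pull that is not exceptional, then*
$$\rho_*-\rho(B)\le\frac{144}{\alpha^2}\sqrt{\frac{2L}{j}}.$$

*Proof.* Let $m$ be the number of earlier pulls of the bracket, and put $\epsilon=\sqrt{2L/(m+1)}$. Since $j\le(m+1)b_k\le(m+1)b_{k-1}^2$, it suffices to show
$$\rho_*-\rho(B)\le\frac{144\,\epsilon}{\alpha^2b_{k-1}}.$$
If $\epsilon\ge\alpha/12$, this follows from $b_{k-1}\le H$ alone:
$$\rho_*\le\frac{2}{\alpha b_{k-1}}\le\frac{24\,\epsilon}{\alpha^2b_{k-1}}.$$

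Suppose instead that $\epsilon<\alpha/12$. Then $2\le m\le V$. As $b_k\le H^2$, every policy $A$ in the bracket satisfies
$$U(m,\delta)\le u(A,m)\le\sqrt{L/m}\le\epsilon<\alpha/12 .$$
Thus $m\ge m_0$, and the pull is made in step 1. It is not exceptional, so some $B'\in\mathcal A_k$ has $UCB(B',m)=M\ge\rho_*$. Both $B$ and $B'$ survived the bracket's previous pull, so $UCB(B,m)\ge LCB(B',m)$. By Lemma 2.2(a) and (c),
$$\rho_*-\rho(B)\le UCB(B',m)-LCB(B,m)\le w(B',m)+w(B,m)\le\frac{144\,\epsilon}{\alpha^2b_{k-1}}.\qquad\square$$

### 2.3. Analysis: Multiple and Expanding Brackets

**Lemma 2.4.** *At most $\bar K$ brackets are opened. There are at most $\bar K$ exceptional pulls, and each incurs regret at most $1/\alpha$.*

*Proof.* By Lemma 2.2(a) and (b), whenever step 1 or 2 begins,
$$M\ge\rho_*\qquad\text{or}\qquad b_K<B^*.\tag{8}$$
Suppose step 2 opens bracket $K+1$. In the first case of (8) we have $\rho_*<2/(\alpha b_K)$, and in the second case (2) applies. Either way $b_K<H$, so $K+1\le\bar K$.

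At an exceptional pull, (8) gives $b_K<B^*$. By (2), the pull costs at most $\rho_*B^*\le1/\alpha$, and $M<\rho_*<2/(\alpha b_K)$. The pull therefore cannot directly follow a step 2 that left $K$ unchanged. Hence each value of $K$ has at most one exceptional pull. $\square$

*Proof of (3).* Let $V_k$ be the number of flips spent on bracket $k$. Lemmas 2.3 and 2.4 give
$$R_V\le\frac{\min(\bar K,V)}{\alpha}+\frac{144\sqrt{2L}}{\alpha^2}\sum_{k\le\bar K}\sum_{j\le V_k}\frac1{\sqrt j}.$$
By Cauchy–Schwarz, the double sum is at most $2\sum_k\sqrt{V_k}\le2\sqrt{\bar KV}$. Since $\min(\bar K,V)\le\sqrt{\bar KV}$ and $1+288\sqrt2<410$, we obtain (3). $\square$

### 2.4. Recovering the Original Statement

*Proof of (4).* We have $\alpha\rho_*\le\alpha c_{B^*}\le\alpha(1-\alpha)\le1/4$. If $V\le2$, then $R_V\le2$ and the first term of (4) suffices. If $V\ge3$, put $Z=\log(V/\alpha)/(\alpha\rho_*\delta)$. Each of $4$, $H/2$ and $\log_2(2V)/\delta$ is at most $Z$, so
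$$L\le c_U\log(64Z^5)\le8c_U\log Z.$$
The bound (3) is thus at most the second term of (4), even without its factor $\log V\ge1$. $\square$

**Doubly exponential brackets.** If $b_{k+1}=b_k^2=2^{2^k}$, the definition gives exactly $\bar K=2+\lfloor\log_2\log_2H\rfloor$. The last sentence of the original theorem omits the additive $2$. This does not affect the regret bound. Since $H\ge8$, we have $\bar K\le3\log_2\log_2H$, so (4) holds with $\log_2\log_2(2/(\alpha\rho_*))$ in place of $\bar K$ after tripling $c$.

**The first bracket.** The original paper also writes the first bracket as $(0,b_1]$, which allows $\tau=1$. The sequences proposed there, $2^k$, $2^{2^{k-1}}$ and $2^{2^k}$ for $k\ge1$, all satisfy the growth condition with a choice of $b_0\le2$. If the first bracket is then enlarged to $(0,b_1]$, every policy in bracket $k$ is still at least $b_{k-1}/2$. The last inequality in the proof of Lemma 2.3 loses a factor of two, and nothing else changes. For these brackets the theorem holds for every $\tau$, with $820$ in place of $410$.

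**The input $K$.** No bound of the form (4) can hold for all initial $K$. Take $\tau=2$, $\alpha=1/3$, $b_k=2^{2^{k-1}}$ and $F$ uniform on $\{0,1\}$, so that $\rho(B)=1/(B+2)$ for $B\ge2$. With $K=V$, all $V$ flips go to initialization. All but at most $2m_0$ of them use a policy $B\ge3$, and so $R_V\ge(V-2m_0)/20$.
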